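# Domain walls in the one dimensional Euclidean matching problem: exact solution on the circumference for every exponent $p\ge1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many times the optimal matching between $N$ grid points and $N$ independent uniform points on a circumference reverses its direction, when the cost is the $p$-th power of the distance. The number of reversals is of order $\sqrt N$, and we find its limit law for every $p\ge1$. Its mean is asymptotic to $\frac2e\sqrt{2N/\pi}\,(p+1)\tan\frac{\pi}{2(p+1)}$. The law is Maxwell's for $p=1$ and Rayleigh's for the minimax problem, if an ordered optimum is selected in these two degenerate cases. The solution is written in terms of an oscillator with imaginary coupling. It also gives integral formulas for the limiting average cost and displacement correlation function, for all finite $p\geq1$. Finally, we compute the short distance correlation of the directions, and find that the Gaussian expression proposed for the minimax problem is not exact.

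## I. Introduction

A bipartite matching between points $x_1,\dots,x_N$ and $y_1,\dots,y_N$ is a permutation $\pi$ that assigns $y_{\pi(i)}$ to $x_i$. Given a distance $d$, the Euclidean matching problem consists in minimising

$$E_p[\pi]:=\Big(\frac1N\sum_{i=1}^N d(x_i,y_{\pi(i)})^p\Big)^{1/p},\qquad 1\le p\le\infty,\tag{1}$$

where $E_\infty$ is the length of the longest edge. In the one dimensional *grid–Poisson* problem $x_i=\frac{2i-1}{2N}$, and the $y_i$ are independent and uniform on $[0,1]$. The distance is that of the interval (open boundary conditions, OBC) or that of the circumference $\mathbb R/\mathbb Z$ (periodic boundary conditions, PBC). For finite $p$ we write $\mathfrak e_p:=N^{p/2}\min_\pi E_p[\pi]^p$, and we denote expectations by $\langle\bullet\rangle$.

For $1<p<\infty$ the optimal matching preserves the order of the points, or their cyclic order for PBC [2–4]. For $p=1$ and $p=\infty$ the optimum is degenerate, and *we always select an ordered one* (see Appendix A). The signed displacements, multiplied by $\sqrt N$, converge for OBC to a Brownian bridge $\mathsf B$. For PBC they converge to

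$$m_p(t)=\mathsf B(t)+\lambda_p,\qquad \lambda_p:=\operatorname*{arg\,min}_{\lambda\in\mathbb R}\|\mathsf B+\lambda\|_{L^p[0,1]}.\tag{2}$$

The difficulty of the periodic problem is that $\lambda_p$ is an implicit functional of the whole path. Boniolo, Caracciolo and Sportiello [2] solved the case $p=2$, in which it is linear. Caracciolo and Sicuro [1] solved the case $p=\infty$, and estimated numerically $c_p:=\langle m_p(t)^2\rangle$ for other exponents. For $p=1$, Hundrieser, Klatt and Munk [5] proved the convergence of the cost to the corresponding functional of the bridge. To our knowledge, no exact expression for $c_p$ or for the average cost was available outside $p\in\{1,2,\infty\}$. On the two dimensional torus, by contrast, the leading term of the average cost has recently been determined for all finite $p\ge1$ [6].

In Refs. [1, 2] each grid point carries a spin $\sigma_i=\pm1$, the direction in which it moves. Here we study the number of *domain walls* of this spin configuration,
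$$D_N:=\#\{i:\sigma_i\ne\sigma_{i+1}\}.$$
For $1\le p<\infty$ and $k\in\mathbb R$, let $\psi_k$ be the bounded solution on $x\ge0$ of

$$\psi_k''=(1+2ik\,x^{p-1})\,\psi_k,\qquad\psi_k(0)=1,\tag{3}$$

and write $w(k):=-\psi_k'(0)=u(k)+iv(k)$, with $u$ and $v$ real. We will show that, for PBC and $1\le p\le\infty$,

$$\frac{D_N}{\sqrt N}\xrightarrow{N\to\infty}\frac2e\,\Lambda_p\qquad\text{in law and with all moments.}\tag{4}$$

The limit satisfies $\Pr(\Lambda_\infty>\ell)=e^{-\ell^2/2}$, and, for $1\le p<\infty$ and $\ell>0$,

$$\Pr(\Lambda_p>\ell)=\frac2\pi\int_0^\infty v(k)\,\big(\ell^2u(k)^2-1\big)\,e^{-\ell^2u(k)^2/2}\,\frac{dk}{k},\tag{5}$$

$$\langle\Lambda_p\rangle=\sqrt{\frac2\pi}\,(p+1)\tan\frac{\pi}{2(p+1)}.\tag{6}$$

The same method gives the average cost and the constant $c_p$. For PBC and $1\le p<\infty$,

$$\lim_{N\to\infty}\langle\mathfrak e_p\rangle=\frac{\Gamma(1+\frac p2)}{2^{p/2}}\left[1-\frac{2^p}{\pi\,\Gamma(p)}\int_0^\infty\frac{\ln u(k)}{k^2}\,dk\right],\tag{7}$$

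$$c_p=\frac12+\frac4\pi\int_0^\infty\frac{dk}{k\,u(k)}\,\operatorname{Im}\int_0^\infty x\,\psi_k(x)^2\,dx.\tag{8}$$

Finally, for $1\le p\le\infty$ the field $\sigma_p:=\operatorname{sign}m_p$ satisfies

$$\langle\sigma_p(0)\sigma_p(\tau)\rangle=1-2\sqrt{\frac{2\tau}{\pi}}\,\langle\Lambda_p\rangle+o(\sqrt\tau),\qquad\tau\downarrow0.\tag{9}$$

Our tools come from the theory of Brownian local times. Power functionals stopped at an inverse local time were studied by Biane and Yor [7], and we borrow the rescaling of a bridge by an independent Gaussian variable from Pitman and Yor [8]. For $p=2$, the field $m_2$ is the relative height of a periodic Edwards–Wilkinson interface, whose maximum was found with Airy functions by Majumdar and Comtet [9]. The classical facts that we use are listed in Appendix C as (C1)–(C5).

## II. Domain walls on the interval

Let $L(y)$ be the local time, that is the occupation density, of $\mathsf B$ at level $y$. In Appendix A we prove eq. (4) with
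$$\Lambda_p:=L(-\lambda_p),$$
and the same statement for OBC with $L(0)$ in place of $\Lambda_p$. For $1\le q<\infty$ let

$$V_q(x):=\operatorname{sign}(x)\,|x|^{q-1},\qquad A_q(\lambda):=\int_0^1V_q(\mathsf B(t)+\lambda)\,dt.\tag{10}$$

The function $A_q$ is of class $C^1$, with $A_q'(\lambda)=\int V_q'(x)L(x-\lambda)\,dx$ and the convention $V_1'=2\delta$.

Since $pA_p(\lambda)$ is the derivative of $\int_0^1|\mathsf B+\lambda|^p\,dt$, we may regard $A_p$ as a force acting on the shift $\lambda$. On the interval the shift is pinned at zero and the force is random. On the circumference the shift relaxes until the force vanishes. In this section we compute the joint law of $L(0)$ and $A_p(0)$, for fixed $1\le p<\infty$.

Throughout, $Z$ is a standard Gaussian variable independent of $\mathsf B$. By the duplication formula,

$$\gamma_q\,\langle|Z|^q\rangle=2^{-q}\,\Gamma(q+1),\qquad \gamma_q:=2^{-q/2}\,\Gamma(1+\tfrac q2).\tag{11}$$

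Let $\mathsf W$ be a Wiener process, let $H$ be its hitting time of $0$, and put $Q:=\frac12+ikV_p$. For a starting point $x\in\mathbb R$ define

$$\psi_k(x):=\Big\langle e^{-\int_0^HQ(\mathsf W(t))\,dt}\Big\rangle_x.\tag{12}$$

On $x\geq0$ this is the function in eq. (3). Indeed, if $f$ solves the differential equation, then $f(\mathsf W(t))e^{-\int_0^tQ}$ is a local martingale up to time $H$. By optional stopping, the Dirichlet problem on $[0,R]$ has at most one solution, and hence exactly one. By the strong Markov property, (12) agrees with the solution that has the same boundary values. Optional stopping also shows that every bounded solution with $f(0)=1$ equals (12).

From eq. (12) we have
$$|\psi_k(x)|\le e^{-|x|},\qquad \psi_k(-x)=\overline{\psi_k(x)}=\psi_{-k}(x).$$
Thus $u$ is even, $v$ is odd, and $\psi_k'$ jumps by $-2u$ at the origin.

Now start $\mathsf W$ from $0$. Let $l(t)$ be its local time at $0$, and let $T_\ell$ be the inverse local time. By the Itô–Tanaka formula, $\psi_k(\mathsf W(t))\exp\big(u\,l(t)-\int_0^tQ\big)$ is a local martingale. It is bounded up to time $T_\ell$, so

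$$\Big\langle e^{-\int_0^{T_\ell}Q(\mathsf W(t))\,dt}\Big\rangle=e^{-\ell\,u(k)}.\tag{13}$$

Taking absolute values gives $u(k)\ge u(0)=1$.

To return to the bridge, consider $\tilde{\mathsf B}(t):=|Z|\,\mathsf B(t/Z^2)$ for $0\le t\le Z^2$. Its local time at zero, and the integrals of $V_q$ and $V_p'$ along it, are respectively

$$\tilde L=|Z|\,L(0),\qquad\tilde A_q=|Z|^{q+1}A_q(0),\qquad\tilde J=|Z|^pA_p'(0).\tag{14}$$

The duration $Z^2$ has density $e^{-t/2}/\sqrt{2\pi t}$. Therefore (C3) and eq. (13) give

$$\big\langle f(\tilde L)\,e^{-ik\tilde A_p}\big\rangle=\int_0^\infty f(\ell)\,e^{-\ell u}\,d\ell.\tag{15}$$

We also need to insert an additive functional $\int g(\mathsf W)\,dt$ in eq. (13). This is a sum over the excursions of $\mathsf W$, while the exponential is a product over them. By the Palm formula for the Poisson process of excursions and by (C4), the insertion produces a factor $\ell\int_{\mathbb R} g\,\psi_k^2$. Hence

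$$\Big\langle f(\tilde L)\,e^{-ik\tilde A_p}\int_0^{Z^2}g(\tilde{\mathsf B}(t))\,dt\Big\rangle=\int_0^\infty\ell f(\ell)\,e^{-\ell u}\,d\ell\;\int_{\mathbb R}g\,\psi_k^2\,dx.\tag{16}$$

Eqs. (15) and (16) hold whenever their right sides converge absolutely at $k=0$.

At $k=0$, eq. (15) says that $\tilde L$ is exponential. By eq. (11), $\langle L(0)^s\rangle=2^{s/2}\Gamma(1+\frac s2)$, so that $\Pr(L(0)>\ell)=e^{-\ell^2/2}$. On the interval the number of walls thus follows Rayleigh's law for every $p$. This is the classical law for the crossings of an empirical distribution function (see [10]).

Two more properties of the oscillator are needed. For $p>1$, integrating the identity $(\psi_k'^2-2Q\psi_k^2)'=-2Q'\psi_k^2$ over $(0,\infty)$ gives
$$w^2-1=2ik\int_0^\infty V_p'\,\psi_k^2\,dx.$$
The imaginary part of this equation reads $\int_{\mathbb R}V_p'\psi_k^2=2uv/k$. The same holds for $p=1$, where $w^2=1+2ik$. In particular $v/k$ is bounded. Eq. (16) now yields, for $s>1$,

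$$\big\langle\tilde L^{s-1}\tilde J\,e^{-ik\tilde A_p}\big\rangle=2\,\Gamma(s+1)\,\frac{v(k)}{k\,u(k)^s}.\tag{17}$$

For $p=1$ we have $\tilde J=2\tilde L$, and eq. (17) follows from eq. (15).

The second property is the behaviour at large coupling. With $\nu:=1/(p+1)$,

$$w(k)=\frac{\Gamma(1-\nu)}{\Gamma(1+\nu)}\,(2\nu^2k)^\nu\,e^{i\pi\nu/2}\,\big(1+o(1)\big),\qquad k\to+\infty.\tag{18}$$

To prove it, put $\varepsilon=k^{-2\nu}$ and $\psi_k(x)=\chi_\varepsilon(k^\nu x)$, so that $\chi_\varepsilon''=(\varepsilon+2ix^{p-1})\chi_\varepsilon$. The function $\chi_\varepsilon$ is given by eq. (12) with $Q=\frac\varepsilon2+iV_p$. As $\varepsilon\to0$ it therefore converges boundedly and pointwise to a limit $\chi_0$. The equation
$$\chi_\varepsilon(x)=1+x\chi_\varepsilon'(0)+\int_0^x(x-y)(\varepsilon+2iy^{p-1})\chi_\varepsilon(y)\,dy$$
shows that $\chi_\varepsilon'(0)\to\chi_0'(0)$, and that $\chi_0$ is a bounded solution for $\varepsilon=0$. Hence $\chi_0$ is proportional to $\sqrt x\,K_\nu\big(2\nu\sqrt{2i}\,x^{1/(2\nu)}\big)$. The expansion of $K_\nu$ at the origin gives $-\chi_0'(0)=\frac{\Gamma(1-\nu)}{\Gamma(1+\nu)}(2i\nu^2)^\nu$, which is eq. (18).

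## III. Domain walls on the circumference

The two boundary conditions are related by moving the origin of the circumference to a uniform point. Let $\Phi\ge0$ be a functional of the occupation measure of a path. By (C1),

$$\langle\Phi(\mathsf B)\rangle=\Big\langle\int_0^1\Phi\big(\mathsf B-\mathsf B(t)\big)\,dt\Big\rangle=\Big\langle\int_IL(-\lambda)\,\Phi(\mathsf B+\lambda)\,d\lambda\Big\rangle,\tag{19}$$

where $I:=[-\max\mathsf B,-\min\mathsf B]$.

Let $p<\infty$. The function $A_p$ is strictly increasing on $I$ and vanishes at $\lambda_p\in I$. Define $\Lambda(a):=L(-\lambda)$ if $a=A_p(\lambda)$ with $\lambda\in I$, and $\Lambda(a):=0$ if $a\notin A_p(I)$. This function is continuous, because $L$ vanishes at the extremes of the path, and $\Lambda(0)=\Lambda_p$. Fix $s>1$. By (C2), $\rho(a):=\langle\Lambda(a)^s\rangle$ is bounded and continuous.

We apply eq. (19) to $\Phi=L(0)^{s-1}A_p'(0)\,h(A_p(0))$, with $h\geq0$. The factor $A_p'$ is the Jacobian of the substitution $a=A_p(\lambda)$, and therefore
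$$\big\langle L(0)^{s-1}A_p'(0)\,h(A_p(0))\big\rangle=\int h(a)\,\rho(a)\,da.$$
After the rescaling (14) this becomes
$$\big\langle\tilde L^{s-1}\tilde J\,h(\tilde A_p)\big\rangle=\int h(a)\,\tilde\rho(a)\,da,\qquad\tilde\rho(a):=\big\langle|Z|^{s-2}\rho\big(a/|Z|^{p+1}\big)\big\rangle.$$
Since $s>1$, the function $\tilde\rho$ is continuous, and

$$\tilde\rho(0)=\langle|Z|^{s-2}\rangle\langle\Lambda_p^s\rangle=\frac{\langle|Z|^s\rangle}{s-1}\,\langle\Lambda_p^s\rangle.\tag{20}$$

Moreover $\tilde\rho$ is integrable, by eq. (16) at $k=0$, and its Fourier transform is (17). This transform is integrable too: $v/k$ is bounded, $u\ge1$, and by eq. (18) it decays as $|k|^{-1-\nu(s-1)}$. Fourier inversion at $a=0$, together with eq. (11), gives

$$\langle\Lambda_p^s\rangle=2^{s/2}\,\Gamma\big(1+\tfrac s2\big)\,\frac{2(s-1)}{\pi}\int_0^\infty\frac{v(k)}{u(k)^s}\,\frac{dk}k,\qquad s>1.\tag{21}$$

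The mean is obtained by letting $s\downarrow1$. A bounded range $0<k<K$ does not contribute in this limit. For large $k$, eq. (18) gives $v/u\to\tan\frac{\pi\nu}2$, while $u/k^\nu$ tends to a positive constant. Since $(s-1)\int_K^\infty k^{-1-\nu(s-1)}dk\to1/\nu$, we find
$$\langle\Lambda_p\rangle=\sqrt{\frac\pi2}\;\frac{2}{\pi\nu}\tan\frac{\pi\nu}2,$$
which is eq. (6).

To obtain the whole law, compare the two continuous functions of $\ell>0$
$$\big\langle(\Lambda_p-\ell)_+\big\rangle\qquad\text{and}\qquad\frac{2\ell}\pi\int_0^\infty v\,e^{-\ell^2u^2/2}\,\frac{dk}k.$$
For every $s>1$ their integrals against $\ell^{s-2}d\ell$ converge absolutely. By eq. (21), both integrals equal $\langle\Lambda_p^s\rangle/[s(s-1)]$. The two functions therefore coincide, by uniqueness of the Mellin transform. Differentiating in $\ell$, which eq. (18) allows under the integral sign, we obtain eq. (5).

For $p=1,2,3$, eq. (3) is solved by exponential, Airy and parabolic cylinder functions, and $w(k)$ equals respectively
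$$\sqrt{1+2ik},\qquad\frac{K_{2/3}\big(\frac1{3ik}\big)}{K_{1/3}\big(\frac1{3ik}\big)},\qquad2\sqrt\omega\,\frac{\Gamma(\frac34+\frac1{4\omega})}{\Gamma(\frac14+\frac1{4\omega})}\quad\text{with }\omega=\sqrt{2ik}.$$
For $p=1$ it is convenient to put

$$k=\sinh\theta\cosh\theta,\qquad u=\cosh\theta,\qquad v=\sinh\theta.\tag{22}$$

The integral in eq. (21) becomes $\int_0^\infty(2\cosh^{1-s}\theta-\cosh^{-1-s}\theta)\,d\theta$, and we get $\langle\Lambda_1^s\rangle=2^{s/2}\Gamma(\frac{s+3}2)/\Gamma(\frac32)$. Thus $\Lambda_1$ has the Maxwell density $\sqrt{2/\pi}\,\ell^2e^{-\ell^2/2}$. This case provides a check, since it also follows from Vervaat's transformation [11] and Jeulin's description of the local times of an excursion (see [7]). A second check is that $\langle\Lambda_2\rangle=\sqrt{6/\pi}$ is the density at the origin of a Gaussian variable of variance $c_2=\frac1{12}$.

Let us now treat the minimax problem. Here $\lambda_\infty$ is the zero of
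$$A_\infty(\lambda):=\max(\mathsf B+\lambda)+\min(\mathsf B+\lambda).$$
The derivation of eq. (20) applies with $\tilde A_\infty=|Z|A_\infty(0)$, $\tilde J=2$, and $|Z|$ in place of $|Z|^{p+1}$.

In the martingale leading to eq. (13), take $k=0$. Replace $\psi_k$ by $\sinh(a-x)/\sinh a$ for $x\geq0$ and by $\sinh(b+x)/\sinh b$ for $x\le0$, and stop on leaving $(-b,a)$. With (C3) this gives the known formula (see [8])
$$\Pr\big(\tilde L\in d\ell,\ \max\tilde{\mathsf B}<a,\ \min\tilde{\mathsf B}>-b\big)=e^{-\frac\ell2(\coth a+\coth b)}\,d\ell.$$
Put $g_\ell(a):=\partial_ae^{-\frac\ell2\coth a}$ for $a>0$, and $g_\ell(a):=0$ otherwise. Then
$$\tilde\rho(a)=2\int_0^\infty d\ell\;\ell^{s-1}\int g_\ell(a+b)\,g_\ell(b)\,db$$
for almost every $a$. The inner integral is continuous in $a$. By the Cauchy–Schwarz inequality it is bounded by its value at $a=0$, which is
$$\int g_\ell^2=\frac{\ell^2}4\int_1^\infty(z^2-1)\,e^{-\ell z}\,dz=\frac{e^{-\ell}}2\Big(1+\frac1\ell\Big).$$
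Both sides of the formula for $\tilde\rho$ are therefore continuous, and
$$\tilde\rho(0)=\Gamma(s)+\Gamma(s-1)=\frac{\Gamma(s+1)}{s-1}.$$
By eqs. (20) and (11), $\langle\Lambda_\infty^s\rangle=2^{s/2}\Gamma(1+\frac s2)$ for all $s>1$. Hence $\Lambda_\infty$ follows Rayleigh's law, exactly as on the interval.

## IV. Average cost and correlations on the circumference

Let $1\le p,q<\infty$ and $C_q(\lambda):=\int_0^1|\mathsf B+\lambda|^q\,dt$. By (C1) the field $m_p$ is stationary, so $\langle|m_p(t)|^q\rangle=\langle C_q(\lambda_p)\rangle$. Since $C_q'=qA_q$ and $\operatorname{sign}A_p(\lambda)=\operatorname{sign}(\lambda-\lambda_p)$, we have
$$2C_q(\lambda_p)=C_q(-\max\mathsf B)+C_q(-\min\mathsf B)-q\int_IA_q(\lambda)\operatorname{sign}A_p(\lambda)\,d\lambda.$$
The implicit quantity $\lambda_p$ has disappeared from the right side.

By (C1) and (C2), each of the first two terms has mean $\langle(\max\mathsf B)^q\rangle=\gamma_q$. Also by (C2), $L(-\lambda)>0$ in the interior of $I$. We can therefore apply eq. (19) to the positive and negative parts of $\Phi=A_q(0)\operatorname{sign}A_p(0)/L(0)$. Both have finite mean, because $\int_I|A_q|\le(\max\mathsf B-\min\mathsf B)^q$. Using eqs. (14) and (11), we obtain

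$$\langle|m_p(t)|^q\rangle=\gamma_q\left[1-\frac{2^{q-1}}{\Gamma(q)}\Big\langle\frac{\tilde A_q\operatorname{sign}\tilde A_p}{\tilde L}\Big\rangle\right].\tag{23}$$

For $q=p$ the left side is $\lim_N\langle\mathfrak e_p\rangle$ (Appendix A). We insert $|a|=\frac2\pi\int_0^\infty(1-\cos ka)\,k^{-2}dk$. All integrands are nonnegative, and eq. (15) and Frullani's integral give
$$\Big\langle\frac{|\tilde A_p|}{\tilde L}\Big\rangle=\frac2\pi\int_0^\infty\frac{dk}{k^2}\int_0^\infty\frac{e^{-\ell}-e^{-\ell u}}{\ell}\,d\ell=\frac2\pi\int_0^\infty\frac{\ln u}{k^2}\,dk.$$
This proves eq. (7).

For general $q$ we insert $\operatorname{sign}a=\lim\frac2\pi\int_{1/K}^K\sin(ka)\,\frac{dk}k$, where the convergence as $K\to\infty$ is bounded. Eq. (16), with $f(\ell)=1/\ell$ and $g=V_q$, then gives

$$\langle|m_p(t)|^q\rangle=\gamma_q\left[1+\frac{2^{q+1}}{\pi\,\Gamma(q)}\int_0^\infty\frac{dk}{k\,u}\operatorname{Im}\int_0^\infty x^{q-1}\psi_k(x)^2\,dx\right].\tag{24}$$

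These moments determine the law of $m_p(t)$, which is symmetric and satisfies $|m_p(t)|\le2\max|\mathsf B|$. The case $q=2$ is eq. (8). Since $m_p$ is stationary and has the increments of $\mathsf B$, eq. (8) fixes the only unknown in the correlation function of Ref. [1],
$$\langle m_p(t)\,m_p(t+\tau)\rangle=c_p-\phi(\tau),\qquad\phi(\tau):=\tfrac12\tau(1-\tau),\quad0\le\tau\le1.$$

For $p=1$ the substitution (22) makes the integrals elementary:
$$\lim_{N\to\infty}\langle\mathfrak e_1\rangle=\frac{\pi-2}{\sqrt{8\pi}},\qquad c_1=\frac12-\frac2\pi\int_0^\infty\frac{d\theta}{\cosh\theta\,\cosh2\theta}=\frac32-\sqrt2.$$
The value $c_1=0.08578\ldots$ lies between $c_2=\frac1{12}$ and the value $c_\infty=\frac12-\frac{\pi^2}{24}$ found in Ref. [1].

We come to the spin correlation. Eq. (9) is proved in Appendix B. Combined with Section III, it gives

$$\lim_{\tau\downarrow0}\frac{1-\langle\sigma_p(0)\sigma_p(\tau)\rangle}{\sqrt\tau}=\begin{cases}\dfrac4\pi\,(p+1)\tan\dfrac\pi{2(p+1)},&1\le p<\infty,\\[2mm]2,&p=\infty.\end{cases}\tag{25}$$

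In Ref. [1] this correlation was computed by treating $m_p$ as a Gaussian process, with a result equivalent to $\frac2\pi\arcsin(1-\phi(\tau)/c_p)$. The limit (25) would then be $2/(\pi\sqrt{c_p})$. This is correct for $p=2$. For $p=\infty$ it gives $2.136\ldots$ instead of $2$, so the Gaussian expression is only an approximation. It also fails for every $1\le p<2$. In that range the limit (25) exceeds $4\sqrt3/\pi$, whereas $c_p\ge\frac1{12}$ because $\lambda_2$ minimises $C_2$.

## V. Conclusions

We have found the limit law of the number of domain walls in the periodic grid–Poisson problem for $1\le p\le\infty$. For all finite $p\ge1$ we have also obtained the limiting average cost and the displacement correlation function. None of these results requires solving the equation for $\lambda_p$.

The order $\sqrt N$ of the number of walls is the same in all these cases, but the limit law on the circumference depends on $p$. Closing the interval multiplies the asymptotic mean by
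$$\frac{\tan\alpha}{\alpha},\qquad\alpha=\frac{\pi}{2(p+1)},$$
a factor that decreases from $4/\pi$ to $1$. The angle $\alpha$ is the phase of $w(k)$ at large coupling. The potential $i\operatorname{sign}(x)|x|^{p-1}$ behind it is $\mathcal{PT}$-symmetric, and for $p=4$ it is that of the imaginary cubic oscillator [12]. We have not computed the spin correlation at finite distance for $p\neq2$, nor decided whether $c_p$ is monotone on each side of $p=2$.

## Appendix A: The limit of the discrete problem

Lift the points to increasing sequences on $\mathbb R$, with $x_{i+N}=x_i+1$, $y_{i+N}=y_i+1$ and $y_0\le x_0<y_1$. A matching, lifted along shortest arcs, is a bijection $\pi$ of $\mathbb Z$ with $\pi(i+N)=\pi(i)+N$.

Let $1<p<\infty$. If $\pi(i)>\pi(i+1)$, exchanging the two partners periodically lowers $\sum_{i=1}^N|y_{\pi(i)}-x_i|^p$, by strict convexity. This sum is always an upper bound for the corresponding sum on the circumference. Hence the optimum is a shift $\pi(i)=i+j$, and
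$$\sqrt N\min_\pi E_p[\pi]=\min_{j\in\mathbb Z}\Big\|\beta_N+\frac j{\sqrt N}\Big\|_{L^p[0,1]},\qquad\beta_N(t):=\sqrt N\big(y_{\lceil Nt\rceil}-x_{\lceil Nt\rceil}\big).$$
By continuity in $p$ the identity extends to $p=1,\infty$. By an ordered optimum we mean any minimising shift $j$.

Let $S_i:=\max\{r:y_r\le x_i\}-i$. The sequence $(S_i)_{0\le i\le N}$ is a random walk with steps distributed as $\mathrm{Poisson}(1)-1$, conditioned on $S_N=S_0=0$. By Donsker's theorem for the empirical and quantile processes [13], $\beta_N$ and $-S_{\lfloor N\cdot\rfloor}/\sqrt N$ converge jointly to the same bridge $\mathsf B$. By Skorokhod's representation we may take the convergence to be almost sure and uniform.

The convex function $\lambda\mapsto\|\mathsf B+\lambda\|_p$ has a unique minimum. This holds also for $p=1,\infty$, because $\mathsf B$ is continuous. Hence $j/\sqrt N\to\lambda_p$, which proves eq. (2). Comparison with $j=0$ gives $|j|/\sqrt N\le2\|\beta_N\|_\infty$, and the moments of $\|\beta_N\|_\infty$ are bounded in $N$ by the Dvoretzky–Kiefer–Wolfowitz inequality [13]. The average cost and the moments of the displacements therefore converge as well.

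The spin $\sigma_i$ is positive if and only if $y_{i+j}>x_i$, that is, if and only if $S_i<j$. Let $n(a)$ be the number of $0\le i<N$ with $S_i=a$, and let $n^-(a)$ be the number of these visits that are followed by a step $-1$. The path is closed and has no steps below $-1$, so
$$D_N=2\,n^-(j).$$
We claim the following.

1. Every moment of $\max_an(a)/\sqrt N$ is bounded in $N$.
2. $\max_{|a-b|\le\delta\sqrt N}|n(a)-n(b)|/\sqrt N\to0$ in probability, as $N\to\infty$ and then $\delta\to0$.
3. $\max_a|n^-(a)-e^{-1}n(a)|/\sqrt N\to0$ in probability.

Each of the three maxima is invariant under vertical translations of the path and subadditive under concatenation. By Stirling's formula, the steps in either half of the conditioned walk have a density, bounded uniformly in $N$, with respect to independent steps. It is thus enough to prove the claims for the unconditioned walk.

For that walk, (C5) gives claim 2 and the tightness of $n^*/\sqrt N$, where $n^*:=\max_an(a)$. Restarting the walk when some site has first been visited $r$ times gives
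$$\Pr(n^*\ge r+r')\le\Pr(n^*\ge r)\Pr(n^*\ge r').$$
Tightness then implies uniform exponential tails for $n^*/\sqrt N$, and claim 1 follows.

Finally, $n^-(a)-e^{-1}n(a)$ is the final value of a martingale with quadratic variation at most $n(a)$. By Burkholder's inequality [14],
$$\sum_a\big\langle(n^-(a)-e^{-1}n(a))^4\big\rangle\le C\sum_a\langle n(a)^2\rangle\le CN\langle n^*\rangle=O(N^{3/2}),$$
which proves claim 3.

For fixed $\delta>0$, uniform convergence of the path gives
$$\frac1{2\delta N}\sum_{|a-j|\le\delta\sqrt N}n(a)\longrightarrow\frac1{2\delta}\int_{-\delta}^{\delta}L(y-\lambda_p)\,dy.$$
Letting $\delta\to0$ and using claim 2, we find $n(j)/\sqrt N\to L(-\lambda_p)$ in probability. Claims 3 and 1 now give eq. (4).

For OBC the shift $j$ is the number of random points in $(x_0,0)$, so $j/\sqrt N\to0$ in probability. Omitting the pair $(\sigma_N,\sigma_1)$ changes $D_N$ by at most one. The same argument gives the limit $\frac2eL(0)$.

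## Appendix B: The spin correlation at short distance

For a Wiener process and $\tau<\frac16$, put
$$X_\tau(y):=\frac1{\sqrt\tau}\int_0^{1/2}\mathbf 1\big\{(\mathsf W(t)-y)(\mathsf W(t+\tau)-y)<0\big\}\,dt.$$
Let $L_{\mathsf W}$ be the local time of $\mathsf W$ up to time $\frac12$. We first show that

$$\Big\langle\sup_{|y|\le1/\tau}\big|X_\tau(y)-\sqrt{2/\pi}\,L_{\mathsf W}(y)\big|\Big\rangle\xrightarrow{\tau\to0}0.\tag{26}$$

Given the past up to time $t$, the indicator has mean $G\big((\mathsf W(t)-y)/\sqrt\tau\big)$, where $G(z):=\Pr(Z>|z|)$ and $\int G=\sqrt{2/\pi}$. Replacing the indicator by this mean turns $X_\tau$ into
$$\hat X_\tau(y)=\int G(z)\,L_{\mathsf W}(y+z\sqrt\tau)\,dz.$$
By (C2) and dominated convergence, eq. (26) holds for $\hat X_\tau$.

Grouping the times as $t=t_0+n\tau$, we write $X_\tau(y)-\hat X_\tau(y)=\tau^{-1/2}\int_0^\tau M_{t_0}\,dt_0$. Here $M_{t_0}$ is a sum of martingale differences bounded by one. Its predictable variation is at most
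$$\Sigma:=\sum_nG\big((\mathsf W(t_0+n\tau)-y)/\sqrt\tau\big).$$
Given the past, the term $r\ge1$ steps ahead has mean at most $Cr^{-1/2}$. The conditional mean of any remainder of $\Sigma$ is thus $O(\tau^{-1/2})$, and expanding the sixth power gives $\langle\Sigma^6\rangle=O(\tau^{-3})$. The Burkholder–Rosenthal inequality [14] gives $\langle M_{t_0}^{12}\rangle\le C(\langle\Sigma^6\rangle+1)$. Therefore
$$\big\langle(X_\tau(y)-\hat X_\tau(y))^{12}\big\rangle=O(\tau^3)$$
uniformly in $y$.

We sum this bound over the $O(\tau^{-2})$ points of a grid of mesh $\tau$ in $[-1/\tau,1/\tau]$. Between neighbouring points of the grid, $X_\tau$ varies by at most $2\sqrt\tau$ times the largest local time of $\mathsf W$ up to time one. Eq. (26) follows.

Extend $\mathsf B$ periodically. By the stationarity of $m_p$,
$$\frac{1-\langle\sigma_p(0)\sigma_p(\tau)\rangle}{2\sqrt\tau}=\Big\langle\frac1{\sqrt\tau}\int_0^1\mathbf 1\big\{(\mathsf B(t)+\lambda_p)(\mathsf B(t+\tau)+\lambda_p)<0\big\}\,dt\Big\rangle.$$
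The bridge on $[0,\frac23]$ has a bounded density with respect to Wiener measure. Together with (C1), this allows us to apply eq. (26) to each half of the integral. The levels involved are $-\lambda_p$ and $-\lambda_p-\mathsf B(\frac12)$, of modulus at most $2\max|\mathsf B|$. The event $2\max|\mathsf B|>1/\tau$ has probability at most $2e^{-1/(2\tau^2)}$ and does not contribute in the limit. The right side thus tends to $\sqrt{2/\pi}\,\langle\Lambda_p\rangle$, which is eq. (9).

## Appendix C: Classical facts on the Brownian bridge and on local times

Facts (C1)–(C4) are standard; see Chapters VI, XI and XII of Ref. [15], and Refs. [7, 11]. Fact (C5) is due to Borodin [16]. Local times are normalised as occupation densities.

**(C1)** If $\mathsf B$ is extended with period one, then $\mathsf B(t+\cdot)-\mathsf B(t)$ is a Brownian bridge for every $t$.

**(C2)** The local time of $\mathsf B$, or of $\mathsf W$ up to a fixed time, is continuous in the level. It is positive in the interior of the range of the path, and its supremum has finite moments of all orders. Moreover $\Pr(\max\mathsf B>a)=e^{-2a^2}$ for $a\geq0$.

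**(C3)** Let $\mathsf B^t$ be a bridge of duration $t$. For every nonnegative functional $F$ of a path,
$$\int_0^\infty\langle F(\mathsf B^t)\rangle\,\frac{dt}{\sqrt{2\pi t}}=\int_0^\infty\big\langle F(\mathsf W|_{[0,T_\ell]})\big\rangle\,d\ell.$$

**(C4)** (Itô, Bismut) The excursions of $\mathsf W$ away from zero, indexed by local time, form a Poisson process. Take an excursion under the intensity measure of this process, and mark one of its instants according to Lebesgue measure. The height $x$ at the marked instant is then distributed according to Lebesgue measure on $\mathbb R$. Given $x$, the backward and forward parts are independent Wiener processes started at $x$ and stopped at zero.

**(C5)** Consider $n$ steps of an aperiodic random walk on $\mathbb Z$ with mean zero and variance one. The number of visits to $\lfloor x\sqrt n\rfloor$, divided by $\sqrt n$, converges in law to the local time of $\mathsf W$ up to time one. The convergence holds for the topology of uniform convergence in $x$.
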